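# WIDENING THE KNOT GAPS OF A SPLINE PROJECTION KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density estimation by $L_2$ projection onto splines of any order $d\ge2$ is considered. The knots are simple, and their gaps are bounded above and below but otherwise arbitrary. It is shown that each single gap acts as a smoothing parameter. Widening it cannot raise the supremum or the infimum of the asymptotic variance factor, for the density or any derivative of order less than $d$. It cannot lower the maximal integrated squared bias over an $L_2$ Sobolev ball of order at most $d$. Sharp variance bounds in terms of the smallest and largest gap follow. The best constants in the Bernstein–Nikolskii inequalities for derivatives of splines on the line are monotone in the same way. Their sharp values for equi-spaced knots therefore hold for all knots with the same smallest gap. The proofs rest on a maximum principle for a chain of partial Hamiltonians.

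AMS 2020 subject classification: 62G07, 41A15, 41A17

Key words and phrases: Density estimation, spline projection kernel, variable knots, Bernstein inequality, maximum principle.

## 1. Introduction

This paper studies how the bias and variance of a spline projection estimator respond when the distance between two neighboring knots is changed. Let $N(x)$ be the vector of B-splines of order $d$ on the knots $\xi=\{\xi_i\}$, and let $M$ be their Gram matrix. The projection kernel, and the estimate based on a sample $X_1,\dots,X_n$ from $f$, are

$$K(x,y)=N(x)^TM^{-1}N(y),\qquad \hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i).\tag{1.1}$$

The question has two sources. The first is Huang and Studden (1990). For equi-spaced knots they found that the variance of $\hat f(x)$ is asymptotically $f(x)K(x,x)/n$, and that $K(x,x)$ oscillates from knot to knot. For variable knots they proposed treating the local knot distance as a local bandwidth. One may ask whether a single gap $h_i=\xi_{i+1}-\xi_i$ really behaves like a bandwidth. Does widening it, with all other gaps unchanged, trade variance for bias?

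For the histogram this is clear. For smooth splines the old and new spaces are not nested, and every entry of $M^{-1}$ may change. At a fixed $x$ the variance can move either way, because the oscillation slides past $x$. We show that the answer is nevertheless yes for the highest and lowest values of the variance factor, and for the maximal integrated squared bias. No smoothness of the sequence of gaps is needed, as it is in the local expansions of Zhou, Shen and Wolfe (1998).

The second source is the theory of inverse inequalities, since $\sup_xK(x,x)$ is the best constant in $\|s\|_\infty^2\le C\|s\|_2^2$. Many sharp inequalities of this type are known for equi-spaced knots; see Kofanov (2006), Babenko and Zontov (2011) and Vinogradov (2015). For arbitrary knots, Sande, Manni and Speleers (2019), extending Takacs and Takacs (2016), proved

$$\|s'\|_2\le\frac{2\sqrt3}{\min h_i}\,\|s\|_2\tag{1.2}$$

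under suitable boundary conditions. They also bounded the projection error by $(\max h_i/\pi)^r\|f^{(r)}\|_2$. These estimates do not compare two unequally spaced sequences, and the constant in (1.2) is that of linear splines. On the line we obtain the sharp constant for every order and every derivative.

Differentiating an extremal quantity with respect to nodes is an old method; see de Boor and Pinkus (1978), and Foucart (2005) for monotonicity of the zeros of B-spline derivatives in the knots. It is also classical that the derivative of a critical value with respect to the length of an interval is a Hamiltonian. The new step is to find the sign of this Hamiltonian. It is the last member of a chain of partial sums, and the chain obeys a maximum principle.

Section 2 gives notation and some properties of the kernels. Section 3 states the theorems on variance and bias. Section 4 compares variable knots with equi-spaced knots and treats inverse inequalities. Section 5 shows that widening the gaps stretches every compactly supported spline. All proofs are collected in the Appendix.

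## 2. The spline projection kernels

Fix $d\ge2$. A knot sequence is a sequence $\xi=\{\xi_i\}_{i=-\infty}^\infty$ whose gaps $h_i=\xi_{i+1}-\xi_i$ satisfy

$$0<\underline h=\inf h_i\le\overline h=\sup h_i<\infty .$$

The intervals $I_i=(\xi_i,\xi_{i+1})$ are called cells. A spline is a $C^{d-2}$ function that is a polynomial of degree less than $d$ on each cell. The B-spline $N_i$ has support $[\xi_i,\xi_{i+d}]$, and $P$ is the orthogonal projection onto the splines in $L_2(\mathbb R)$. We write

$$\xi\preceq\eta\quad\text{if}\quad\xi_{i+1}-\xi_i\le\eta_{i+1}-\eta_i\ \text{ for all }i.$$

For $0\le k\le d-1$ define the variance factor

$$V_k(x)=V_k^\xi(x)=\int\big(\partial_x^kK(x,y)\big)^2dy=N^{(k)}(x)^TM^{-1}N^{(k)}(x).\tag{2.1}$$

Right derivatives are used at the knots. In particular $V_0(x)=K(x,x)$. The following properties will be needed.

**Property 1.** The banded matrix $M$ and its inverse are bounded on $\ell_2$, and $|(M^{-1})_{ij}|\le C\gamma^{|i-j|}$ with $\gamma<1$. The bounds depend only on $d,\underline h,\overline h$. The kernel reproduces all splines of polynomial growth.

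**Property 2.** We have $V_k(x)=\max s^{(k)}(x)^2/\|s\|_2^2>0$, the maximum being over nonzero splines in $L_2$. It is attained by $s=\partial_x^kK(x,\cdot)$, and for this spline $s^{(k)}(x)=V_k(x)$.

**Property 3.** For $0\le w<1$, the value $V_k(\xi_i+wh_i)$ is a function of $w$ and the sequence $(h_{i+j})_j$. For any $0<A<B$ this function extends continuously to the compact product space $[0,1]\times[A,B]^{\mathbb Z}$.

**Property 4.** If $f$ is bounded, then $n\operatorname{Var}\hat f^{(k)}(x)\le\|f\|_\infty V_k(x)$. If also $f$ is continuous at $x$, and $\overline h\to0$ with $\overline h/\underline h$ bounded, then

$$n\operatorname{Var}\hat f^{(k)}(x)=\big(f(x)+o(1)\big)V_k(x).$$

## 3. Variance and bias

The results of this section are exact inequalities between two fixed knot sequences.

**Theorem 1.** *Suppose $\xi\preceq\eta$ and $0\le k\le d-1$. Then*

$$\sup_xV_k^\eta(x)\le\sup_xV_k^\xi(x)\qquad\text{and}\qquad\inf_xV_k^\eta(x)\le\inf_xV_k^\xi(x).$$

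The proof shows more. At any local maximum or local minimum of $V_k$, however far from the gap being changed, the derivative of $V_k$ with respect to that gap is nonpositive. Here the point is understood to move with its cell.

Since $E\hat f=Pf$, the bias is measured by

$$\beta_r(\xi)=\sup\left\{\frac{\|f-Pf\|_2}{\|f^{(r)}\|_2}:\ 0\ne f\in W_2^r(\mathbb R)\right\},\qquad1\le r\le d.$$

Restricting $f$ to densities does not change this supremum, as is shown in the Appendix.

**Theorem 2.** *Suppose $\xi\preceq\eta$ and $1\le r\le d$. Then $\beta_r(\xi)\le\beta_r(\eta)$.*

## 4. Comparison with equi-spaced knots

Let $a_{d,k}$ and $A_{d,k}$ be the minimum and maximum of $V_k$ for integer knots. Every knot sequence satisfies $\underline h\mathbb Z\preceq\xi\preceq\overline h\mathbb Z$. Theorem 1 and a change of scale give the following.

**Corollary 1.** *For every knot sequence, every $x$ and $0\le k\le d-1$,*

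$$\frac{a_{d,k}}{\overline h^{\,2k+1}}\le V_k(x)\le\frac{A_{d,k}}{\underline h^{\,2k+1}}.\tag{4.1}$$

*Both bounds are attained by equi-spaced knots.*

For $k=0$ the constants can be computed from the inverse Gram matrices of Huang and Studden. With $\rho=w(1-w)$ and $0\le w\le1$, the rounded values are as follows.

| $d$ | $K(w,w)$ for integer knots | $a_{d,0}$ | $A_{d,0}$ |
|---|---|---|---|
| 2 | $1.732-4.392\rho$ | 0.634 | 1.732 |
| 3 | $0.760+7.193\rho^2$ | 0.760 | 1.210 |
| 4 | $1.203-4.83\rho^2-5.95\rho^3$ | 0.809 | 1.203 |

For general $d$, Poisson summation gives

$$K(w,w)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\big|\sum_l(\theta+2\pi l)^{-d}e^{2\pi ilw}\big|^2}{\sum_l(\theta+2\pi l)^{-2d}}\,d\theta .$$

By dominated convergence, $a_{d,0}$ and $A_{d,0}$ both tend to one as $d\to\infty$. In contrast, the usual argument on a single cell gives only $K(x,x)\le d^2/\underline h$.

The comparison extends to other norms. For $\nu\ge d$ let $S_\nu(\xi)$ be the span of $N_0,\dots,N_{\nu-d}$. This is the space of splines vanishing outside $[\xi_0,\xi_\nu]$.

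**Theorem 3.** *Suppose $\xi\preceq\eta$ and $1\le k\le d-1$.*

*(i) For $1\le p,q\le\infty$, the best constant in*

$$\|s^{(k)}\|_q\le C\|s\|_p\tag{4.2}$$

*on $S_\nu(\eta)$ is at most the best constant on $S_\nu(\xi)$.*

*(ii) For $1\le p\le q\le\infty$, the same holds for the spaces of all splines in $L_p(\mathbb R)$.*

*(iii) For each $j$, the $j$-th smallest eigenvalue of the form $\int(s^{(k)})^2$ relative to $\int s^2$ on $S_\nu(\eta)$ is at most the corresponding eigenvalue on $S_\nu(\xi)$.*

The sum of the eigenvalues in (iii) is the integrated variance factor $\int V_k$ of the estimator built from $S_\nu$. This quantity is therefore monotone too.

By (ii), any inequality (4.2) that holds on the line for the knots $h\mathbb Z$ holds, with the same constant, whenever all gaps are at least $h$. For example, let $\mathcal K_m=\frac4\pi\sum_{l\ge0}(2l+1)^{-m-1}$ for odd $m$. Babenko and Zontov (2011) showed that (4.3) below holds and is sharp for the knots $h\mathbb Z$. Hence:

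**Corollary 2.** *If all gaps are at least $h$ and $1\le k\le d-1$, then every spline in $L_2(\mathbb R)$ satisfies*

$$\|s^{(k)}\|_2\le\Big(\frac\pi h\Big)^k\Big(\frac{\mathcal K_{2d-2k-1}}{\mathcal K_{2d-1}}\Big)^{1/2}\|s\|_2 .\tag{4.3}$$

*The constant is best possible.*

For $k=1$, the constant $2\sqrt3$ of (1.2) becomes $\sqrt{10}$ for quadratic splines and $\sqrt{168/17}$ for cubic splines. It tends to $\pi$ as $d\to\infty$.

## 5. Stretching of splines

The monotonicity has a geometric counterpart that involves no extremal problem. Call $\phi$ a *contraction* if it is a nondecreasing map of $[\eta_0,\eta_\nu]$ onto $[\xi_0,\xi_\nu]$ with Lipschitz constant at most one.

**Theorem 4.** *Suppose $\xi\preceq\eta$. For every $\tilde s\in S_\nu(\xi)$ there is a contraction $\phi$ such that $\tilde s\circ\phi$, extended by zero, belongs to $S_\nu(\eta)$. Every element of $S_\nu(\eta)$ has this form for some $\tilde s$ and $\phi$.*

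Thus the graph of a spline can be pulled apart horizontally, with no part of it compressed, until it is a spline on the wider knots. For $d=2$ the map $\phi$ is piecewise linear and sends knots to knots. For $d\ge3$ it is allowed to depend on the spline.

## Appendix

**Proof of Properties 1 and 2:** Boundedness of $M$ and $M^{-1}$ is the stability of the B-spline basis (DeVore and Lorentz, 1993, Chapter 5). The decay of the inverse of a banded matrix is due to Demko (1977). A spline of polynomial growth has B-spline coefficients of polynomial growth, so it may be integrated against the kernel term by term. Property 2 is the Cauchy–Schwarz inequality. Positivity holds because the B-splines span $x^k$ locally.

**Proof of Property 3:** Take $i=0$. If the gaps converge coordinatewise in $[A,B]$, the matrices $M$ converge entrywise. They are banded and uniformly bounded, so they converge strongly. Their inverses are uniformly bounded, so these also converge strongly. Now use (2.1).

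**Proof of Property 4:** We have

$$n\operatorname{Var}\hat f^{(k)}(x)=\int(\partial_x^kK)^2f\,dy-\Big(\int\partial_x^kK\,f\,dy\Big)^2,$$

which gives the inequality. Put $h=\underline h$. After rescaling, Properties 1–3 give $|\partial_x^kK(x,y)|\le Ch^{-k-1}e^{-c|x-y|/h}$ and $V_k(x)\ge ch^{-2k-1}$. So the probability density $(\partial_x^kK)^2/V_k(x)$ concentrates at $x$. The second term is $O(h^{-2k})=o(V_k(x))$.

### Two lemmas

The extremal problems above all lead to one system of equations. Let $J$ be $\mathbb R$ or $[\xi_0,\xi_\nu]$, and let $g$ be continuous on $J$. Let $\Lambda_1,\dots,\Lambda_{d-1}$ and $\Gamma_0,\dots,\Gamma_{d-1}$ be nonnegative convex $C^1$ functions that vanish at zero. In each application at most one of them is not identically zero. Put $u_d=0$ and $\Lambda_d=0$.

Suppose that on each cell

$$\begin{aligned}u_j'&=u_{j+1}-\Gamma_j'(v_j),&&0\le j\le d-1,\\ v_0'=g,\qquad v_j'&=-v_{j-1}-\Lambda_j'(u_j),&&1\le j\le d-1.\end{aligned}\tag{A.1}$$

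We require that $u_0,\dots,u_{d-2}$ and all the $v_j$ be continuous on $J$, and that

$$v_{d-1}(\xi_i)=0\quad\text{for every knot in }J.\tag{A.2}$$

One exception to continuity is allowed, called a *point load*. In that case $J=\mathbb R$, all $\Lambda_j$ and $\Gamma_j$ are zero, and one function $v_k$ jumps by $-1$ at a point $x_0$ where $u_k(x_0)>0$. We then require one of the following:

(a) $u_{k+1}(x_0)=0$, and $x_0$ is not a knot if $k\ge d-2$;

(b) $k=d-2$ and $x_0$ is a knot.

Let $F_0$ be a continuous function with $F_0'=-gu_0'$, and define

$$F_{j+1}=F_j+v_ju_{j+1}+\Lambda_{j+1}(u_{j+1})-\Gamma_j(v_j),\qquad0\le j\le d-1 .$$

The functions $F_0,\dots,F_{d-2}$ are continuous on $J$, and $F_{d-1},F_d$ are continuous on each cell. A point load does not affect this, by (a) or (b). Induction using (A.1) gives

$$F_j'=-v_j'u_j'\quad(0\le j\le d-1),\qquad F_d'=0.\tag{A.3}$$

So $F_d$ has a constant value $H_i$ on the cell $I_i$. This is the Hamiltonian. Convexity gives $0\le\Lambda_j(t)\le t\Lambda_j'(t)$, and likewise for $\Gamma_j$. Hence

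$$v_ju_j'\ \le\ F_{j+1}-F_j\ \le\ -u_{j+1}v_{j+1}',\qquad0\le j\le d-2.\tag{A.4}$$

**Lemma 1 (maximum principle).** *Suppose $F_0\le0$ on $J$, and $\limsup F_j\le0$ at both ends of $J$ for $j\le d-2$. Then $H_i\le0$ for every cell in $J$.*

**Proof:** Let $\mu$ be the supremum of $F_0,\dots,F_{d-2}$ over $J$. We first show that on each cell

$$H_i\le F_{d-1}\le\mu,\qquad\text{and}\qquad H_i=\mu\ \text{ implies }\ F_{d-2}\equiv\mu\text{ on }I_i.\tag{A.5}$$

Recall that $F_{d-1}=H_i+\Gamma_{d-1}(v_{d-1})$ on $I_i$. There are two cases.

Suppose $\Gamma_{d-1}(v_{d-1})\equiv0$ on $I_i$. Then $\Gamma_{d-1}'(v_{d-1})\equiv0$, so $u_{d-1}$ is constant there. By (A.2), $\int_{I_i}v_{d-1}'=0$, unless $v_{d-1}$ carries a load in this cell. In that event the integral is $1$ and $u_{d-1}>0$. Integrating the right inequality of (A.4) with $j=d-2$ shows that $H_i$ is at most the mean of $F_{d-2}$ over $I_i$. This gives (A.5).

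Otherwise, by (A.2) and convexity, $F_{d-1}$ attains its maximum over the cell at an interior extremum of $v_{d-1}$. At that point (A.4) gives $F_{d-1}\le F_{d-2}\le\mu$. Moreover $H_i$ is strictly below this maximum. So (A.5) holds again.

It remains to show that $\mu\le0$. Suppose $\mu>0$. Then $\mu$ is attained. Let $a$ be the least index for which $F_a$ attains it, so that $1\le a\le d-2$. The set $Z=\{F_a=\mu\}$ is compact and lies in the interior of $J$. Let $[x_1,x_2]$ be a component of $Z$, possibly a single point.

On $Z$ we have $F_a>F_{a-1}$. If there is a load with $k=a-1$, then $F_a(x_0)=F_{a-1}(x_0)$ by (a), so $x_0\notin Z$. Thus the expression for $v_a'$ in (A.1) is continuous near $[x_1,x_2]$, and (A.4) gives $-u_av_a'>0$ there.

Let $\sigma$ be the constant sign of $-u_a$ near $[x_1,x_2]$, and put $z=\sigma v_a$. Then $z'>0$. If $v_a$ carries a load in this neighborhood, then $\sigma=-1$ and $z$ jumps upward. So $z$ is strictly increasing near $[x_1,x_2]$.

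Put $D=\mu-F_a\ge0$. By (A.3), $D'=v_a'u_a'$. By (A.4) and (A.5), $D-v_au_a'\ge\mu-F_{a+1}\ge0$. Therefore, away from the knots, the load and the zero of $z$,

$$\Big(\frac Dz\Big)'=-\frac{z'}{z^2}\,(D-v_au_a')\le0.\tag{A.6}$$

Since $z$ is increasing, either $z(x_1-)<0$ or $z(x_2+)\ge0$.

Suppose $z(x_1-)<0$. Just left of $x_1$, the ratio $D/z$ is nonpositive and nonincreasing, and it tends to zero at $x_1$. So it vanishes there. This contradicts the choice of $[x_1,x_2]$ as a component.

Suppose $z(x_2+)\ge0$. Just right of $x_2$, the ratio $D/z$ is nonnegative and nonincreasing. We get the same contradiction if its limit at $x_2$ is zero. The limit is certainly zero when $z(x_2+)>0$.

When $z(x_2+)=0$, the limit is $\sigma u_a'(x_2+)$ by l'Hôpital's rule. If $u_a'$ is continuous at $x_2$, it vanishes there, because $D$ has a minimum and $v_a'\ne0$. The only remaining possibility is that $a=d-2$ and $x_2$ is a knot $\xi_i$. Then (A.2), (A.4) and $v_a(x_2+)=0$ give

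$$H_i=F_{d-1}(\xi_i+)\ge F_{d-2}(\xi_i)=\mu .$$

By (A.5), $Z$ contains $I_i$, which is again a contradiction. $\square$

Now let one gap $h_m=\tau$ vary. Suppose the $u_j$ belong to a family $u_j^\tau$ whose members are continuous on $J$ for $j\le d-2$. Suppose also that on each cell $u_j^\tau(\xi_i+t)$ is a $C^1$ function of $(\tau,t)$. A dot denotes the derivative in $\tau$ with $i$ and $t$ fixed. Assume that $\dot u_j'=\dot u_{j+1}$ on each cell, with $\dot u_d=0$. Finally, assume one of these end conditions:

* $J=\mathbb R$ and the $\dot u_j$ have compact support;
* $u_0^\tau,\dots,u_{d-2}^\tau$ vanish at both ends of $J$;
* all the $v_j$ vanish at both ends of $J$.

**Lemma 2.** *With the bracket evaluated at $\xi_{m+1}-$,*

$$\int_J\Big(g\dot u_0-\sum_j\Lambda_j'(u_j)\dot u_j\Big)dx-\dot u_k(x_0+)=\Big[F_0+\sum_j\Lambda_j(u_j)+\sum_j\big(v_j\Gamma_j'(v_j)-\Gamma_j(v_j)\big)\Big]-H_m .$$

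*The term $\dot u_k(x_0+)$ is present only when there is a load.*

**Proof:** By (A.1), the integrand is the derivative of $\sum_jv_j\dot u_j$. Differentiate in $\tau$ the continuity conditions at the knots. This shows that, for $j\le d-2$, the function $\dot u_j$ is continuous except for a jump $u_j'(\xi_{m+1}-)$ at $\xi_{m+1}$. The jumps of $\dot u_{d-1}$ do not contribute, by (A.2). A load contributes $\dot u_k(x_0+)$ to the integral.

The left side is therefore $-\sum_jv_ju_j'$, evaluated at $\xi_{m+1}-$. If $\xi_{m+1}$ is the right end of $J$, the boundary term has this same value. Substituting $u_j'=u_{j+1}-\Gamma_j'(v_j)$ and using the definition of $F_d$ gives the result. $\square$

We will also use the fact that a continuous function of $\tau$ is nonincreasing if it has a nonpositive Dini derivative, of one fixed kind, at every point.

### Proofs of the theorems

**Proof of Theorem 1:** Let $x_0$ be a local extremum of $V_k$. If $k=d-1$, then $V_k$ is constant on cells and we take $x_0$ to be a midpoint. Put $s=\partial_x^kK(x_0,\cdot)$, $u_j=s^{(j)}$, $g=s$ and $F_0=-s^2/2$.

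By Property 2, $u_k(x_0)>0$. Wherever $N^{(k+1)}$ is continuous at $x_0$, we have $V_k'(x_0)=2u_{k+1}(x_0)$. So (a) or (b) holds.

The functional $\ell(\varphi)=\int s\varphi-\varphi^{(k)}(x_0)$ annihilates all splines of polynomial growth. For $y\ne x_0$ define

$$v_j(y)=\ell\Big(\frac{(\cdot-y)^j}{j!}\,1_{(-\infty,y)}\Big),\qquad0\le j\le d-1.\tag{A.7}$$

These functions satisfy (A.1) with a load on $v_k$. They satisfy (A.2) because a truncated power of degree $d-1$ at a knot is a spline. They tend to zero at $\pm\infty$, because $s$ decays exponentially and $\ell$ annihilates polynomials of degree less than $d$. Lemma 1 gives $H_m\le0$ for every $m$.

Write $x_0=\xi_i+t$ with $0\le t<h_i$. Vary $\tau=h_m$, holding fixed $i$, $t$ and the B-spline coefficient vector $c$ of $s$. Only finitely many entries of $M$ and of $b=N^{(k)}(x_0)$ depend on $\tau$, and they do so smoothly. Since $V_k(x_0)=b^TM^{-1}b$ and $c=M^{-1}b$ at the initial $\tau$, Lemma 2 gives

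$$\frac{d}{d\tau}V_k(x_0)=2\dot b^Tc-c^T\dot Mc=2\dot u_k(x_0+)-s(\xi_{m+1})^2-2\int s\,\dot u_0=2H_m\le0.\tag{A.8}$$

Let $W(\tau)=\sup_xV_k(x)$. By Property 3, $W$ is continuous, and $\limsup_{|x|\to\infty}V_k(x)$ does not depend on $\tau$.

If the supremum is attained at the parameter $\tau$, then (A.8) gives $W(\tau-\varepsilon)\ge W(\tau)-o(\varepsilon)$ as $\varepsilon\downarrow0$. If it is not attained, then $W(\tau)$ equals the limit superior, and $W(\tau-\varepsilon)\ge W(\tau)$. Hence $W$ is nonincreasing.

For the infimum, the same two cases give $\inf V_k^{\tau+\varepsilon}\le\inf V_k^\tau+o(\varepsilon)$. So the infimum is nonincreasing too. This proves the theorem when only finitely many gaps differ.

In general, let $\eta^{(l)}$ have the gaps of $\eta$ for $|i|\le l$ and those of $\xi$ elsewhere. By Property 3, every value of $V_k^\eta$ is a limit of values of $V_k^{\eta^{(l)}}$. These are at most $\sup V_k^\xi$. Similarly, let $\xi^{(l)}$ have the gaps of $\xi$ for $|i|\le l$ and those of $\eta$ elsewhere. Every value of $V_k^\xi$ is a limit of values of $V_k^{\xi^{(l)}}$, and these are at least $\inf V_k^\eta$. $\square$

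**Proof of Theorem 2:** We first work on $J=[\xi_0,\xi_\nu]$. Let $P_J$ be the $L_2(J)$ projection onto the restrictions of splines to $J$. Let $\beta=\beta(J)$ be the supremum of $\|f-P_Jf\|_2/\|f^{(r)}\|_2$, with norms taken over $J$.

This is the norm of $r$-fold integration followed by $I-P_J$. The kernel of that operator, extended by zero, depends continuously on $\tau=h_m$ in $L_2(\mathbb R^2)$. So $\beta$ is attained and is continuous in $\tau$.

Let $f$ be extremal, and put $s=P_Jf$, $e=f-s$ and $\psi=f^{(r)}$. Define

$$v_j(y)=\int_{\xi_0}^y\frac{(x-y)^j}{j!}\,e(x)\,dx .$$

Since $e$ is orthogonal to the splines, all the $v_j$ vanish at both ends and (A.2) holds.

The Euler equation is $\int e\varphi=\beta^2\int\psi\varphi^{(r)}$ for $\varphi\in W_2^r(J)$. Integration by parts turns the left side into $-\int v_{r-1}\varphi^{(r)}$. Hence $\psi=-v_{r-1}/\beta^2$, and $\psi$ is continuous.

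Put $u_j=e^{(j)}$ for $j<r$ and $u_j=-s^{(j)}$ for $j\ge r$. Then (A.1) holds with

$$g=e,\qquad\Gamma_{r-1}(v)=\frac{v^2}{2\beta^2}.$$

Take $F_0=-e^2/2$. At the ends of $J$ we have $F_j=F_0\le0$, so Lemma 1 gives $H_m\le0$.

Now vary $\tau$. Keep $\psi(\xi_i+t)$ fixed on each cell, continuing it by a constant when $I_m$ is lengthened. Let $f^\tau$ be the $r$-fold integral of this function $\psi^\tau$, with the same initial values at $\xi_0$. Put $e^\tau=f^\tau-P_Jf^\tau$, and define $u_j^\tau$ as before. Since $\dot\psi=0$, Lemma 2 applies. With $\beta$ held at its initial value,

$$\frac d{d\tau}\Big(\frac12\|e^\tau\|_2^2-\frac{\beta^2}2\|\psi^\tau\|_2^2\Big)=\big[-F_0-\Gamma_{r-1}(v_{r-1})\big](\xi_{m+1})+\int e\,\dot u_0=-H_m\ge0 .$$

The expression being differentiated is zero at the initial $\tau$. Hence $\beta(\tau+\varepsilon)\ge\beta(\tau)-o(\varepsilon)$, and $\beta(J)$ is nondecreasing in each gap.

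It remains to show that $\beta_r(\xi)=\sup_l\beta(J_l)$, where $J_l=[\xi_{-l},\xi_l]$. Let $f\in W_2^r(\mathbb R)$. The splines $P_{J_l}f$ have norm at most $\|f\|_2$, so a subsequence converges on each cell to a spline in $L_2$. Fatou's lemma gives $\beta_r\le\sup_l\beta(J_l)$.

Conversely, extend $f\in W_2^r(J_l)$ to the line by its Taylor polynomials of degree $r-1$ at the two ends. Multiply by $\chi(x/R)$, where $\chi\ge0$ is smooth, compactly supported and equal to one near zero. Outside $J_l$, the $r$-th derivative of the product has $L_2$ norm $O(R^{-1/2})$. So $\beta_r\ge\beta(J_l)$. $\square$

To justify the remark on densities, note that $\beta_r<\infty$ by the error bound quoted after (1.2). For $f\in C_c^\infty$ and large $R$, the function $f+\|f\|_\infty\chi(\cdot/R)$ is a positive multiple of a density. The $r$-th derivative of the added term tends to zero in $L_2$, and hence so does its projection error. Finally, $C_c^\infty$ is dense in $W_2^r(\mathbb R)$.

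**Proof of Theorem 3:** Let $1<p,q<\infty$ and $J=[\xi_0,\xi_\nu]$. Let $s$ be any critical point on $S_\nu$ of the ratio $Q(s)=\|s^{(k)}\|_q/\|s\|_p$. Normalize it so that $\|s\|_p=1$, and let $C=Q(s)$. Put

$$u_j=s^{(j)},\qquad g=|s|^{p-1}\operatorname{sgn}s,\qquad F_0=-\frac{|s|^p}p,\qquad\Lambda_k(u)=\frac{|u/C|^q}q .$$

Criticality says that

$$\int\big(g\varphi-\Lambda_k'(u_k)\varphi^{(k)}\big)dx=0\quad\text{for all }\varphi\in S_\nu.\tag{A.9}$$

Take any continuous solution $v_0,\dots,v_{d-1}$ of the second line of (A.1). The integrand in (A.9) is the derivative of $\sum_jv_j\varphi^{(j)}$ on each cell. So the integral equals

$$-\sum_{i=0}^\nu v_{d-1}(\xi_i)\big(\varphi^{(d-1)}(\xi_i+)-\varphi^{(d-1)}(\xi_i-)\big).$$

For $\varphi=N_i$ this is a nonzero multiple of the divided difference of $v_{d-1}$ at $\xi_i,\dots,\xi_{i+d}$. All these divided differences therefore vanish, and $v_{d-1}$ agrees at the knots with a polynomial of degree less than $d$. Subtracting the corresponding solution of the homogeneous system gives (A.2).

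At the ends of $J$ we have $F_j=0$ for $j\le d-2$. Lemma 1 gives $H_m\le0$. Now vary $\tau=h_m$ with the B-spline coefficients of $s$ fixed. By Lemma 2,

$$\frac d{d\tau}\log Q(s^\tau)=\big[F_0+\Lambda_k(u_k)\big](\xi_{m+1}-)-\int\big(g\dot u_0-\Lambda_k'(u_k)\dot u_k\big)=H_m\le0.\tag{A.10}$$

Apply this to a maximizer. The best constant, which is continuous in $\tau$, satisfies $C(\tau-\varepsilon)\ge C(\tau)-o(\varepsilon)$. So it is nonincreasing. The values $1$ and $\infty$ of $p$ and $q$ follow by a limit, since $S_\nu$ is finite dimensional. This proves (i).

For (iii), take $p=q=2$. The two quadratic forms are analytic in $\tau$. By Rellich's theorem their eigenvalues and eigenvectors can be arranged in analytic branches (Kato, 1976, Chapter II). Each eigenvector is a critical point of $Q$, so each branch of eigenvalues is nonincreasing by (A.10). The same then holds for the ordered eigenvalues.

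For (ii), it suffices to see that the best constant on the line is the supremum of the best constants over finite sections. If $p<\infty$, truncate the B-spline series. The truncations converge in $L_p$ and eventually agree with $s$ on each bounded set. If $p=q=\infty$, multiply the $i$-th coefficient by $\chi(i/R)$, with $0\le\chi\le1$. The resulting spline has norm at most $\|s\|_\infty+O(1/R)$, and it also eventually agrees with $s$ on each bounded set. $\square$

**Proof of Theorem 4:** We may assume $d\ge3$. Contractions can be composed, so it suffices to change one gap $\tau=h_m$, keeping $\xi_0$ fixed. For $s\in S_\nu$, let $s^\tau$ be the spline with the same B-spline coefficients. It is jointly $C^1$ in $(\tau,x)$. With $u_j=s^{(j)}$, its derivative in $\tau$ at fixed $x$ is

$$\partial_\tau s=\dot u_0-s'\,1_{(\xi_{m+1},\infty)} .$$

We claim that there are $b\in S_\nu$ and a nondecreasing function $Y:J\to[0,1]$ such that

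$$\partial_\tau s+b+Ys'=0.\tag{A.11}$$

The functions $\partial_\tau s+Ys'$ form a compact convex subset of $L_2(J)$. Suppose this set misses $S_\nu$. Then there is a function $g\perp S_\nu$ with

$$\int g\,(\partial_\tau s+Ys')\le-1\quad\text{for all such }Y.\tag{A.12}$$

By approximation and rescaling we may take $g$ continuous.

Construct the $v_j$ as in the proof of Theorem 3, with all $\Lambda_j=0$, and put $F_0(y)=\int_y^{\xi_\nu}gs'$. Lemma 2 gives $\int g\,\partial_\tau s=-H_m$. Taking $Y=1_{(y,\infty)}$ in (A.12) gives $F_0(y)\le H_m-1$ for all $y$.

On the other hand, $F_j=F_0$ at the ends of $J$ for $j\le d-2$. Lemma 1, applied to $F_0-\max F_0$, gives $H_m\le\max F_0$. This contradiction proves (A.11).

By (A.11), $Y$ is continuous wherever $s'\ne0$. Also $s'$ vanishes at both ends of $J$. Given $\kappa>0$, we can therefore modify $Y$ near the ends and mollify it. This gives a smooth nondecreasing $Y$ with $Y(\xi_0)=0$ and $Y(\xi_\nu)=1$ for which the left side of (A.11) is uniformly less than $\kappa$. For all small $\varepsilon$ of either sign,

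$$\sup_{x\in J}\big|(s+\varepsilon b)^{\tau+\varepsilon}\big(x+\varepsilon Y(x)\big)-s(x)\big|\le2\kappa|\varepsilon|.\tag{A.13}$$

The map $x+\varepsilon Y(x)$ takes $J$ onto the interval for the gap $\tau+\varepsilon$. It is a contraction if $\varepsilon<0$, and its inverse is a contraction if $\varepsilon>0$.

Fix $\tilde s$ at the parameter $\tau_0$. For $\tau\ge\tau_0$ let $\delta(\tau)$ be the minimum of $\|s-\tilde s\circ\phi\|_\infty$ over splines $s\in S_\nu$ at the parameter $\tau$ and contractions $\phi$. By the Arzelà–Ascoli theorem and boundedness of the coefficients, the minimum is attained and $\delta$ is lower semicontinuous.

Applying (A.13) to a minimizer gives $\delta(\tau+\varepsilon)\le\delta(\tau)+2\kappa\varepsilon$ for small $\varepsilon>0$. The set where $\delta(\tau)\le2\kappa(\tau-\tau_0)$ is thus closed, contains $\tau_0$, and extends to the right of each of its points. It contains every $\tau\ge\tau_0$. Since $\kappa$ is arbitrary, $\delta\equiv0$. This is the first assertion.

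For the second, fix $s$ at the larger parameter. Minimize over $\tilde s$ and $\phi$ at the smaller parameter, and repeat the argument with $\varepsilon<0$. $\square$
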